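\documentclass[journal,onecolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\CSID}{C_{\mathrm{SID}}^d}
\newcommand{\CID}{C_{\mathrm{ID}}^d}
\newcommand{\Hmax}{H_{\max}}
\newcommand{\Hpriv}{H_{\mathrm{priv}}}
\newcommand{\XD}{\mathcal X_D}
\newcommand{\bY}{\mathbf Y}
\newcommand{\bZ}{\mathbf Z}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\tv}[1]{\left\|#1\right\|_{\mathrm{TV}}}

\begin{document}

\title{Secure Deterministic Identification with Feedback and Sensing:
A Short Proof without Key Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In identification, the receiver tests whether one identity of its choice
was sent. Over a noisy channel of positive capacity, noiseless feedback
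lets a deterministic encoder serve doubly exponentially many identities.

Gholamian, Zhao, Deppe, Boche, and Schaefer studied this task for
discrete memoryless wiretap channels with i.i.d.\ states, private
noiseless feedback, and a symbol-wise sensing constraint. They proved
that secrecy costs no rate if the admissible main channel has positive
capacity and, for some admissible input, the wiretapper's output does not
determine the legitimate output. Their code extracts uniform common
randomness, computes a tag from it, and encrypts the tag with a
separately generated key.

We give a short, self-contained proof of their full theorem. The tag is
computed from the raw feedback and sent unencrypted. One variance
calculation shows that at least half of all tag functions are already
safe to use in this way, and a maximal well-separated family of them
attains the capacity. No coding theorem is invoked, and the tag length
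does not grow with the blocklength.
\end{abstract}

\section{Introduction}

In the identification (ID) problem of Ahlswede and Dueck~\cite{AD89a},
the receiver has a candidate identity and must decide whether it is the
one held by the sender. With enough randomness, the number $N$ of
identities can be doubly exponential in the blocklength $n$, so the rate
is taken to be $\frac1n\log\log N$. In a companion paper~\cite{AD89b},
the same authors showed that channel noise, returned through a feedback
link, can supply this randomness. Their code gives each identity a
\emph{coloring} of the output sequences. The sender repeats a fixed
symbol, observes the outputs, and transmits their color, which is called
the \emph{tag}. Labidi, Zhao, Deppe, and Boche~\cite{LZDB} extended the
result to a sender that also has to estimate the channel state.

When a wiretapper is present, the usual approach is to protect the tag.
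Ahlswede and Zhang~\cite{AZ95} do so with a wiretap code. Ahlswede and
Cai~\cite{AC06}, who treat randomized encoders with secure feedback,
draw a secret key from the feedback. The case of deterministic encoders
with a sensing constraint is the subject of Gholamian, Zhao, Deppe,
Boche, and Schaefer~\cite{GZDBS}, whose main result is
Theorem~\ref{thm:main} below. Their proof converts one block of feedback
into nearly uniform common randomness and colors it. It distills a key
from a second block, using the conditional asymptotic equipartition
property and privacy amplification. The tag is then encrypted by a
one-time pad and delivered by the channel coding theorem. A second proof
in~\cite{GZDBS}, under stronger hypotheses, uses the key to drive a
stochastic wiretap encoder.

We show that the tag needs no protection, because the colorings can
perform the privacy amplification themselves. If the wiretapper is
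sufficiently uncertain about the feedback, then for at least half of all
colorings the tag is nearly uniform and nearly independent of what the
wiretapper has seen. Two such colorings are hard to tell apart even when
the tag is published. This property concerns one coloring at a time, so
imposing it costs only a factor of two in the greedy bound on $N$. The
extraction of uniform randomness, the key, and the encryption all
disappear. Apart from basic properties of entropy and total variation,
the proof uses only the weak law of large numbers and the inequalities
of Markov, Chebyshev, and Hoeffding.

Our contribution is this observation and the resulting proof. The
individual techniques are known. The two-phase code and the converse come
from~\cite{AD89b}. We treat non-uniform feedback through a one-sided
probability threshold, as Mross, Deppe, and Jorswieck~\cite{MDJ} do in
the absence of a wiretapper. The maximal-family argument is
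Gilbert's~\cite{Gilbert}, and tags of constant length are familiar from
public-coin equality testing~\cite{KN}. The variance calculation is the
one behind the leftover hash lemma~\cite{ILL,BBCM}, in its form with
conditional R\'enyi entropy~\cite{Hayashi,FB}.

Section~\ref{sec:model} states the model and the theorem and proves the
converse. Section~\ref{sec:direct} proves achievability, and
Section~\ref{sec:conclusion} notes what is left open.

\section{System Model and Main Result}\label{sec:model}

We use the model of~\cite{GZDBS}. All alphabets are finite, logarithms
are binary, $\exp(u)=e^u$, and $[L]=\{1,\ldots,L\}$. The total variation
distance $\tv{\cdot}$ is half the $\ell_1$ distance.

A memoryless channel $P_{YZ|X,S}$ has input $X$, state $S$, legitimate
output $Y$, and wiretapper output $Z$. Its marginals are $W_S(y|x,s)$ and
$V_S(z|x,s)$. The states are drawn i.i.d.\ from $P_S$, each independently
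of the identity and of the past, and are revealed to no terminal. Put
\[
P_{YZ|X}(y,z|x)=\sum_{s\in\mathcal S}P_S(s)P_{YZ|X,S}(y,z|x,s),
\]
and write $W(y|x)$ and $V(z|x)$ for the marginals of this averaged
channel. After each channel use the sender learns $Y_t$ over a noiseless
link that the wiretapper cannot observe.

Given a distortion function $d:\mathcal S\times\mathcal S\to[0,\infty)$,
the sender estimates $S_t$ by $\hat S_t=h^*(X_t,Y_t)$, where $h^*(x,y)$
minimizes $\sum_sP_S(s)W_S(y|x,s)d(s,\hat s)$ over $\hat s$. The
\emph{admissible} inputs at distortion level $D$ form the set
\[
\XD=\bigl\{x\in\mathcal X:\
\mathbb E[d(S,h^*(x,Y))\mid X=x]\le D\bigr\},
\]
which is assumed nonempty. The sensing constraint is imposed symbol by
symbol: only admissible inputs may be sent.

\begin{definition}\label{def:code}
An $(n,N,\lambda)$ deterministic ID feedback code assigns to each
$i\in[N]$ encoding functions $f_i^t:\mathcal Y^{t-1}\to\XD$,
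$t\in[n]$, and a set $\mathcal D_i\subseteq\mathcal Y^n$. The marginals
$P_{Y^n|i}$ and $P_{Z^n|i}$ are taken from the output law
\begin{equation}\label{eq:law}
P_i(y^n,z^n)=\prod_{t=1}^nP_{YZ|X}\bigl(y_t,z_t\mid f_i^t(y^{t-1})\bigr).
\end{equation}
For all $i$ and all $j\ne i$ it is required that
\begin{equation}\label{eq:reliable}
P_{Y^n|i}(\mathcal D_i^c)\le\lambda,
\qquad
P_{Y^n|i}(\mathcal D_j)\le\lambda.
\end{equation}
The code is \emph{secure} if, for all $i\ne j$, also
\begin{equation}\label{eq:secure}
\tv{P_{Z^n|i}-P_{Z^n|j}}\le\lambda.
\end{equation}
\end{definition}

\begin{definition}
A rate $R>0$ is securely achievable if, for each $\lambda\in(0,1)$ and
all sufficiently large $n$, there is a secure $(n,N,\lambda)$ code with
$\log\log N\ge nR$. The capacity $\CSID(D,W_S,V_S)$ is the supremum of
these rates, or zero if there are none. Omitting \eqref{eq:secure}
defines the non-secure capacity $\CID(D,W_S)$.
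\end{definition}

Three single-letter quantities of the averaged channel are needed:
\begin{align*}
C^d(D,W_S)&=\max_{P_X:\,P_X(\XD)=1}I(X;Y),\\
\Hmax(D)&=\max_{x\in\XD}H(Y\mid X=x),\\
\Hpriv(D)&=\max_{x\in\XD}H(Y\mid Z,X=x).
\end{align*}

\begin{theorem}[{\cite[Theorem 1]{GZDBS}}]\label{thm:main}
In the model above, $0\le\CSID(D,W_S,V_S)\le\CID(D,W_S)$, and
\[
\CSID(D,W_S,V_S)=
\begin{cases}
\CID(D,W_S), & \text{if } C^d(D,W_S)>0 \text{ and } \Hpriv(D)>0,\\[1mm]
0, & \text{if } C^d(D,W_S)=0 \text{ or } \CID(D,W_S)=0.
\end{cases}
\]
\end{theorem}

From now on we omit the arguments $D,W_S,V_S$. The bounds
$0\le\CSID\le\CID$ hold by definition, and they settle the case
$\CID=0$. If $C^d=0$, then $W(\cdot|x)$ is the same for all $x\in\XD$, so
$P_{Y^n|i}$ does not depend on $i$. For $N\ge2$, condition
\eqref{eq:reliable} then forces $1-\lambda\le\lambda$, and hence
$\CSID=\CID=0$.

The remaining case follows from the chain
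\begin{equation}\label{eq:chain}
\Hmax\le\CSID\le\CID\le\Hmax.
\end{equation}
The first inequality is proved in Section~\ref{sec:direct}. The last one
holds for every channel. It is the converse of~\cite{AD89b} (see
also~\cite[Lemma 1]{MDJ}), and we include its short proof.

Fix $R>\Hmax$, an $(n,N,1/3)$ code, and an identity $i$. The variables
$\xi_t=-\log W(Y_t|X_t)-H(W(\cdot|X_t))$ have mean zero given $Y^{t-1}$,
so they are uncorrelated. Their variances are bounded by a constant $v$
that depends only on $W$. Since
$-\log P_{Y^n|i}(Y^n)\le n\Hmax+\sum_t\xi_t$, Chebyshev's inequality
gives
\[
P_{Y^n|i}\bigl\{y^n:P_{Y^n|i}(y^n)<2^{-nR}\bigr\}
\le\frac{v}{n(R-\Hmax)^2}<\frac13
\]
for large $n$, uniformly in the code and in $i$. The sets
$\mathcal E_i=\{y^n\in\mathcal D_i:P_{Y^n|i}(y^n)\ge2^{-nR}\}$ therefore
satisfy $P_{Y^n|i}(\mathcal E_i)>1/3\ge P_{Y^n|i}(\mathcal E_j)$ for
$j\ne i$. Thus they are distinct and nonempty. Each has at most $2^{nR}$
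elements, so it can be written as a list of $\lfloor2^{nR}\rfloor$ words
of $\mathcal Y^n$, with repetitions allowed. Hence
$N\le|\mathcal Y|^{n2^{nR}}$, which gives $\CID\le R$. Letting $R$
decrease to $\Hmax$ proves the converse.

\section{Direct Part (Achievability) of Theorem~\ref{thm:main}}
\label{sec:direct}

Let $C^d>0$ and $\Hpriv>0$, so that $\Hmax\ge\Hpriv>0$. Fix
$0<R<R_0<\Hmax$, an error level $\lambda\in(0,1)$, and an integer
$L\ge4/\lambda$. Choose $x^\star,x_0\in\XD$ with
$H(Y|X=x^\star)=\Hmax$ and $H(Y|Z,X=x_0)>0$. Define
\[
\theta(x)=\sum_{z\in\mathcal Z}
\Bigl(\sum_{y\in\mathcal Y}P_{YZ|X}(y,z|x)^2\Bigr)^{1/2}.
\]
The Euclidean norm of a nonnegative vector is at most the sum of its
entries, and is strictly smaller if two entries are positive. Hence
$\theta(x)\le1$ for all $x$. Under the input $x_0$ some $z$ occurs
together with two different values of $y$, so $\theta(x_0)<1$. Fix a
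positive integer $r$ with
\begin{equation}\label{eq:r}
\theta(x_0)^r\le L^{-3/2}.
\end{equation}
The code has two phases, of lengths $k=n-q$ and $q$. The number $q$ is
specified below and, like $L$ and $r$, does not depend on $n$.

\paragraph*{Phase I: Fixed Inputs}
Whatever the identity, the sender transmits the word $(x_1,\ldots,x_k)$
consisting of $k-r$ copies of $x^\star$ followed by $r$ copies of $x_0$.
The outputs $\bY=Y^k$ and $\bZ=Z^k$ have the law
\[
p(\by,\bz)=\prod_{t=1}^kP_{YZ|X}(y_t,z_t|x_t).
\]
We write $p(\by)$ for the law of $\bY$.

\paragraph*{Phase II: The Unencrypted Tag}
Each identity $i$ has a coloring $g_i:\mathcal Y^k\to[L]$, chosen in the
next paragraph. The sender transmits the tag $b=g_i(\bY)$ as a codeword
$c_b\in\XD^q$. The receiver applies a decoder
$\varphi:\mathcal Y^q\to[L]$ and tests the identity $j$ with the set
\[
\mathcal D_j=\bigl\{(\by,\by')\in\mathcal Y^k\times\mathcal Y^q:
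\varphi(\by')=g_j(\by)\bigr\}.
\]
Any code with maximal error probability at most $1/L$ will do, and
repetition is enough. Since $C^d>0$, there are $a,a'\in\XD$ and
$y_0\in\mathcal Y$ with $\gamma=W(y_0|a)-W(y_0|a')>0$. Put
$\ell=\lceil L^2/\gamma^2\rceil$ and $q=L\ell$, and let $c_b$ consist of
$b\ell$ copies of $a$ followed by $(L-b)\ell$ copies of $a'$. The number
of outputs equal to $y_0$ has mean $qW(y_0|a')+b\ell\gamma$ and variance
at most $q/4$. Let $\varphi$ return a value of $b$ whose mean is nearest
to the observed number. By Chebyshev's inequality it errs with
probability at most $q/(\ell\gamma)^2\le1/L$.

\paragraph*{Choice of the Colorings}
Call a coloring $g:\mathcal Y^k\to[L]$ \emph{balanced} if
\[
\Delta(g):=\tv{P_{g(\bY),\bZ}-\operatorname{Unif}([L])\times P_{\bZ}}
\le\frac1L.
\]
Say that $g$ and $g'$ \emph{clash} if $\Pr\{g(\bY)=g'(\bY)\}>3/L$. As
$L>3$, every coloring clashes with itself. Let $\{g_1,\ldots,g_N\}$ be a
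maximal set of balanced colorings in which no two distinct members clash.
By maximality,
\begin{equation}\label{eq:cover}
\text{every coloring is unbalanced or clashes with some }g_i.
\end{equation}
We estimate both possibilities for a random coloring $G$ whose values
$G(\by)$ are independent and uniform on $[L]$.

First, write
\[
\Delta(G)=\frac12\sum_{b\in[L]}\sum_{\bz}
\Bigl|\sum_{\by}p(\by,\bz)
\Bigl(\mathbf 1\{G(\by)=b\}-\frac1L\Bigr)\Bigr|.
\]
The sum over $\by$ has independent centered terms, and its variance is at
most $L^{-1}\sum_{\by}p(\by,\bz)^2$. Its expected absolute value is at
most the square root of this. Since $p$ is a product distribution,
\eqref{eq:r} gives
\begin{equation}\label{eq:variance}
\mathbb E_G\,\Delta(G)
\le\frac{\sqrt L}{2}\sum_{\bz}\Bigl(\sum_{\by}p(\by,\bz)^2\Bigr)^{1/2}
=\frac{\sqrt L}{2}\prod_{t=1}^k\theta(x_t)
\le\frac1{2L}.
\end{equation}
By Markov's inequality, $G$ is unbalanced with probability at most $1/2$.

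Second, let $\mathcal T=\{\by:p(\by)\le2^{-nR_0}\}$. The variable
$-\log p(\bY)$ is a sum of nonnegative terms, of which $n-q-r$ are
i.i.d.\ with mean $\Hmax>R_0$. By the weak law of large numbers,
$\Pr\{\bY\notin\mathcal T\}\le1/L$ for all large $n$. For such $n$, a
clash of $G$ with a given $g_i$ implies
\[
A_i:=\sum_{\by\in\mathcal T}p(\by)\,\mathbf 1\{G(\by)=g_i(\by)\}>\frac2L,
\]
whereas $\mathbb E_GA_i\le1/L$. Hoeffding's
inequality~\cite[Theorem 2]{Hoeffding} states that a sum of independent
variables with ranges $[0,w_m]$ exceeds its mean by $u>0$ or more with
probability at most $\exp(-2u^2/\sum_mw_m^2)$. Here $u=1/L$ and
$\sum_{\by\in\mathcal T}p(\by)^2\le2^{-nR_0}$. So $G$ clashes with $g_i$
with probability at most $\exp(-2^{nR_0+1}/L^2)$.

By \eqref{eq:cover} and the union bound,
$1\le\frac12+N\exp(-2^{nR_0+1}/L^2)$, that is,
\begin{equation}\label{eq:N}
N\ge\frac12\exp\bigl(2^{nR_0+1}/L^2\bigr).
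\end{equation}
The random coloring served only to count. The code uses the fixed, public
colorings $g_1,\ldots,g_N$, so its encoder is deterministic.

\paragraph*{Reliability Analysis}
Suppose that $i$ is sent. The receiver rejects $i$ only if the tag is
decoded wrongly. It accepts $j\ne i$ only if the tag is decoded wrongly
or $g_i(\bY)=g_j(\bY)$. Since $g_i$ and $g_j$ do not clash,
\[
P_{Y^n|i}(\mathcal D_i^c)\le\frac1L\le\lambda,
\qquad
P_{Y^n|i}(\mathcal D_j)\le\frac1L+\frac3L\le\lambda.
\]

\paragraph*{Security Analysis}
Summing \eqref{eq:law} over $y^n$ gives, for $\bz\in\mathcal Z^k$ and
$\bz'\in\mathcal Z^q$,
\begin{equation}\label{eq:view}
P_{Z^n|i}(\bz,\bz')
=\sum_{b\in[L]}P_{g_i(\bY),\bZ}(b,\bz)\,V^q(\bz'|c_b).
\end{equation}
Thus $Z^n$ arises from $(g_i(\bY),\bZ)$ through a channel that does not
depend on $i$. Such a channel cannot increase total variation, and all
the $g_i$ are balanced. Therefore
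\[
\tv{P_{Z^n|i}-P_{Z^n|j}}
\le\tv{P_{g_i(\bY),\bZ}-P_{g_j(\bY),\bZ}}
\le\Delta(g_i)+\Delta(g_j)\le\frac2L\le\lambda.
\]

\paragraph*{Distortion Analysis}
The only symbols sent are $x^\star,x_0,a,a'\in\XD$. As $S_t$ is
independent of $X_t$, we have $\mathbb E[d(S_t,\hat S_t)]\le D$ for
every $t$.

\paragraph*{Rate Computation and Conclusion}
Since $L$ is constant and $R<R_0$, the bound \eqref{eq:N} gives
$\log\log N\ge nR$ for all large $n$. So every $R\in(0,\Hmax)$ is
securely achievable. This proves \eqref{eq:chain}, and with it
Theorem~\ref{thm:main}.\hfill$\square$

\begin{remark}\label{rem:invisible}
Suppose that two admissible inputs $a,a'$ satisfy
$V(\cdot|a)=V(\cdot|a')$ and $W(\cdot|a)\ne W(\cdot|a')$. Then
$\CSID=\CID$, whatever the value of $\Hpriv$. For $\Hmax=0$ this follows
from the converse. Otherwise use this pair in Phase~II, take $r=0$, and
drop the requirement that the colorings be balanced. The bound
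\eqref{eq:N} and the reliability analysis remain valid. Since
$V^q(\cdot|c_b)$ no longer depends on $b$, the law \eqref{eq:view} is the
same for all identities. Together with the case $C^d=0$, this
contains~\cite[Corollary 2]{GZDBS}, which assumes that $V(\cdot|x)$ is
the same for all admissible $x$.
\end{remark}

\section{Conclusion and Future Work}\label{sec:conclusion}

When $C^d>0$ and $\Hpriv>0$, two changes make the feedback code of
Ahlswede and Dueck secure. A bounded number of its fixed inputs are set
to a symbol whose output the wiretapper cannot always determine, and at
most half of all colorings are excluded. For a given channel, distortion
level, and error level, both this number and the length of the tag phase
are independent of the blocklength.

We do not determine the capacity when $\CID>0$ and $\Hpriv=0$, apart from
the channels in Remark~\ref{rem:invisible}. In that regime $\theta(x)=1$
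for every admissible $x$, so the estimate \eqref{eq:variance} is not
available and secrecy has to come from another source.

\begin{thebibliography}{99}

\bibitem{AC06}
R.~Ahlswede and N.~Cai, ``Transmission, identification and common
randomness capacities for wire-tape channels with secure feedback from
the decoder,'' in \emph{General Theory of Information Transfer and
Combinatorics}, Lecture Notes in Computer Science, vol.~4123. Springer,
2006, pp.~258--275.

\bibitem{AD89a}
R.~Ahlswede and G.~Dueck, ``Identification via channels,'' \emph{IEEE
Trans. Inf. Theory}, vol.~35, no.~1, pp.~15--29, 1989.

\bibitem{AD89b}
R.~Ahlswede and G.~Dueck, ``Identification in the presence of
feedback---a discovery of new capacity formulas,'' \emph{IEEE Trans. Inf.
Theory}, vol.~35, no.~1, pp.~30--36, 1989.

\bibitem{AZ95}
R.~Ahlswede and Z.~Zhang, ``New directions in the theory of
identification via channels,'' \emph{IEEE Trans. Inf. Theory}, vol.~41,
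no.~4, pp.~1040--1050, 1995.

\bibitem{BBCM}
C.~H. Bennett, G.~Brassard, C.~Cr\'epeau, and U.~M. Maurer, ``Generalized
privacy amplification,'' \emph{IEEE Trans. Inf. Theory}, vol.~41, no.~6,
pp.~1915--1923, 1995.

\bibitem{FB}
S.~Fehr and S.~Berens, ``On the conditional R\'enyi entropy,'' \emph{IEEE
Trans. Inf. Theory}, vol.~60, no.~11, pp.~6801--6810, 2014.

\bibitem{GZDBS}
V.~Gholamian, Y.~Zhao, C.~Deppe, H.~Boche, and R.~F. Schaefer, ``Secure
deterministic identification with feedback and sensing over
state-dependent wiretap channels,'' arXiv:2610.41646, 2026.

\bibitem{Gilbert}
E.~N. Gilbert, ``A comparison of signalling alphabets,'' \emph{Bell Syst.
Tech. J.}, vol.~31, no.~3, pp.~504--522, 1952.

\bibitem{Hayashi}
M.~Hayashi, ``Tight exponential analysis of universally composable
privacy amplification and its applications,'' \emph{IEEE Trans. Inf.
Theory}, vol.~59, no.~11, pp.~7728--7746, 2013.

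\bibitem{Hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random
variables,'' \emph{J. Amer. Statist. Assoc.}, vol.~58, no.~301,
pp.~13--30, 1963.

\bibitem{ILL}
R.~Impagliazzo, L.~A. Levin, and M.~Luby, ``Pseudo-random generation from
one-way functions,'' in \emph{Proc. 21st ACM Symp. Theory of Computing},
1989, pp.~12--24.

\bibitem{KN}
E.~Kushilevitz and N.~Nisan, \emph{Communication Complexity}. Cambridge
University Press, 1997.

\bibitem{LZDB}
W.~Labidi, Y.~Zhao, C.~Deppe, and H.~Boche, ``Joint identification and
sensing for discrete memoryless channels,'' arXiv:2305.06627, 2023.

\bibitem{MDJ}
M.~A. Mross, C.~Deppe, and E.~A. Jorswieck, ``The second-order coding
rate of identification with noiseless feedback,'' arXiv:2611.41107, 2026.

\end{thebibliography}

\end{document}
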